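\documentclass[pre,onecolumn]{revtex4}
\usepackage{amssymb,amsmath}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\par\smallskip\noindent{\em Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Reducing Hidden Information Sources with Tree Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ay and Crutchfield reduce the generator of a hidden stochastic process by first
discarding internal events and then merging internal states. Their main theorem
asserts that the result is minimal and generates the same processes as the
original. We give a short proof, on arbitrary measurable spaces, that the result
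is minimal and that no process is lost. Both facts come from one identity:
transition-preserving maps leave the probabilities of finite labeled trees
unchanged. The remaining assertion, that no process is gained, is false in that
generality, even for binary outputs. We prove it when the state space is a
measurable image of a Polish space and the output $\sigma$-algebra is countably
generated, and we show that neither assumption can be omitted.
\end{abstract}

\maketitle

\section{Introduction}

A model of a time series usually makes more internal distinctions than it needs.
Some of its events never influence a measurement, and some of its states behave
alike. One would like to remove this excess and to know when the removal is
complete. Ay and Crutchfield \cite{AC} gave a procedure for doing so. Here we
simplify the proof of their main theorem by assigning explicit coordinates to
the states that survive the procedure.

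\subsection{Background}

In Ref.~\cite{AC} a source is described by a \emph{generator} $T$, a Markov
kernel that draws the next internal state together with an output. One restricts
$T$ to the smallest $\sigma$-algebra on which it is still a kernel, and then
merges states whose restricted transition laws agree. Theorem 4.5 there makes
three assertions about the resulting generator $T'$:
\begin{enumerate}
\item[(i)] $T'$ is minimal: each transition-preserving map from $T'$ to a
generator of the same processes is injective.
\item[(ii)] Every process generated by $T$ is generated by $T'$.
\item[(iii)] Every process generated by $T'$ is generated by $T$.
\end{enumerate}

We prove (i) and (ii) with no assumptions on the spaces, and in (i) the target
need not generate the same processes. The idea is to run the source along a
finite tree, continuing with independent copies wherever the tree branches. The
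probabilities of unbranched trees determine the output process. The
probabilities of all trees determine the reduced state.

Assertion (iii) cannot be proved as printed, because it is false
(Examples 4.6). The argument in Ref.~\cite{AC} tacitly assumes that each
probability measure on the smaller $\sigma$-algebra extends to the original one.
We prove (iii) whenever that is so. We then verify the extension property when
the state space is a measurable image of a Polish space and the output
$\sigma$-algebra is countably generated. This covers every generator whose
state and output spaces are standard Borel.

\subsection{Related Work}

The only earlier proof of the reduction theorem known to us is the original one.
Our main device, however, comes from the closely related theory of labeled
Markov processes. Testing a probabilistic system by copying its state goes back
to Larsen and Skou \cite{LS}. Van Breugel, Mislove, Ouaknine, and Worrell
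\cite{BMOW} showed, using domain theory, that finitely branching tree tests
characterize bisimilarity. Mislove, Ouaknine, Pavlovic, and Worrell \cite{MOPW}
built a universal process from a $C^*$-algebra of such trees. Tree
probabilities and their invariance are borrowed from these works, though we need
neither construction.

The nearest predecessor of our Theorem 4.1 is due to Danos, Desharnais,
Laviolette, and Panangaden \cite[Prop.~5.5]{DDLP}. They show that the smallest
stable $\sigma$-algebra of a labeled Markov process is generated by the formulas
of a modal logic; see also \cite[Thm.~8 and Lemma~12]{MST}. We take the word
``stable'' from them. Using trees in place of formulas has the advantage that
the output probabilities are themselves among the generating functions.

The extension theorem needed for (iii) is classical \cite{Ershov,LR,Lubin}, and
so are the nonextendable measures behind our counterexamples
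\cite{MRR,Grz,Fremlin}. We include proofs. What is offered here is the short
derivation of the reduction theorem and the correction of its third assertion.

\subsection{Outline}

Section II fixes the definitions. Section III introduces tree probabilities and
their transformation rule. Section IV proves the reduction theorem and gives the
examples. Section V compares the argument with the original.

\section{Generators and Their Processes}

Fix a measurable space $(\Delta,\cD)$ of outputs.

\head{Definition 2.1.} A \emph{generator} on a nonempty measurable space
$(Q,\cQ)$ is a Markov kernel $T$ from $(Q,\cQ)$ to
$(Q\times\Delta,\cQ\otimes\cD)$. A measurable map $f$ from $Q$ to the state
space of a second generator $U$ is \emph{transition-preserving} if
\begin{equation}\label{morph}
  U(f(x),A\times B)=T(x,f^{-1}(A)\times B)
\end{equation}
for all $x\in Q$ and all measurable $A$ and $B$.
\medskip

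For $B\in\cD$ and a bounded measurable function $u$ on $Q$, put
\[
  (T_Bu)(x):=\int_{Q\times B}u(y)\,T(x,d(y,b)) .
\]
This is again bounded and measurable. An initial distribution $\mu$ on $(Q,\cQ)$
yields an output process $Y_1,Y_2,\dots$, whose law $G_T(\mu)$ is given by
\begin{equation}\label{law}
  \Pr\{Y_1\in B_1,\dots,Y_n\in B_n\}=\int_Q T_{B_1}\cdots T_{B_n}1\;d\mu .
\end{equation}
Thus $\im(G_T)$ is the set of processes that $T$ generates. We write $f_*\mu$
for the image of $\mu$ under $f$.

\head{Definition 2.2.} A $\sigma$-algebra $\cA\subseteq\cQ$ is \emph{stable} if
$T(\cdot,C)$ is $\cA$-measurable for every $C\in\cA\otimes\cD$, that is, if $T$
restricts to a generator on $(Q,\cA)$. The two reductions of Ref.~\cite{AC} are
as follows.
\begin{enumerate}
\item \emph{Internal-event reduction.} Let $\sigma_Q(T)$ be the smallest stable
$\sigma$-algebra, and let $\bar T$ be the restriction of $T$ to it.
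\item \emph{Internal-state reduction.} Identify $x$ and $y$ when
$\bar T(x,\cdot)=\bar T(y,\cdot)$, and let $\pi:Q\to Q'$ be the quotient map.
Put $\cQ':=\{A\subseteq Q':\pi^{-1}(A)\in\sigma_Q(T)\}$ and
\begin{equation}\label{quot}
  T'(\pi(x),C):=\bar T\big(x,(\pi\times\id)^{-1}(C)\big),
  \qquad C\in\cQ'\otimes\cD .
\end{equation}
\end{enumerate}

Theorem 4.1 will show that $\sigma_Q(T)$ exists. Granted this, $T'$ is a
generator. Indeed, the right side of Eq.~(\ref{quot}) depends on $x$ only through
$\pi(x)$, is a probability measure in $C$, and is $\sigma_Q(T)$-measurable in
$x$. By the definition of $\cQ'$, the last property says that $T'(\cdot,C)$ is
measurable. Equation~(\ref{quot}) also says that $\pi$ is transition-preserving,
both from $\bar T$ and from $T$.

\head{Problem Statement 2.3.} {\em Show that transition-preserving maps out of
$T'$ are injective, and compare $\im(G_{T'})$ with $\im(G_T)$.}

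\section{A Transformation Rule for Trees}

Fix an algebra of sets $\cB$ that generates $\cD$. Choose it countable if $\cD$
is countably generated, and otherwise take $\cB=\cD$. By a \emph{tree} we mean a
finite rooted tree whose edges are labeled by members of $\cB$.

\head{Definition 3.1.} Suppose that the edges leaving the root of a tree $t$
have labels $B_1,\dots,B_k$ and lead to the subtrees $t_1,\dots,t_k$. The
\emph{tree probability} $\Phi_T^t:Q\to[0,1]$ is
\[
  \Phi_T^t:=\prod_{i=1}^k T_{B_i}\Phi_T^{t_i},
\]
where the empty product is $1$. We write $\Phi_T(x):=(\Phi_T^t(x))_t$ for the
family of all tree probabilities at $x$.
\medskip

In other words, the functions $\Phi_T^t$ are exactly those obtained from the
constant $1$ by taking products and applying the operators $T_B$, $B\in\cB$.
They are all measurable. A path with labels $B_1,\dots,B_n$ gives the integrand
of Eq.~(\ref{law}).

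\head{Proposition 3.2.} {\em If $f$ is transition-preserving from $T$ to $U$,
then
\begin{equation}\label{rule}
  \Phi_T=\Phi_U\circ f .
\end{equation}
In particular, $G_T(\mu)=G_U(f_*\mu)$ for every initial distribution $\mu$.}

\pf Equation~(\ref{morph}) says that $T_B(u\circ f)=(U_Bu)\circ f$ when $u$ is
an indicator. By linearity and uniform approximation this holds for all bounded
measurable $u$. Composition with $f$ also respects products, so Eq.~(\ref{rule})
follows by induction on the tree. For the last claim, integrate the coordinates
of Eq.~(\ref{rule}) that belong to paths. The two laws then agree on the
cylinders with sides in $\cB$, which determine them.\eop

\section{Reductions of Generators}

We use the functional monotone class theorem \cite[Ch.~I, Thm.~21]{DM} in the
following form. Let $H$ be a vector space of bounded real functions that
contains $1$ and is closed under pointwise limits of uniformly bounded
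sequences. If $H$ contains a family $M$ that is closed under products, then $H$
contains all bounded $\sigma(M)$-measurable functions.

\head{Theorem (Internal Events) 4.1.} {\em For every generator $T$, the
$\sigma$-algebra $\cS$ generated by the tree probabilities is the smallest
stable $\sigma$-algebra. That is, $\sigma_Q(T)=\cS$.}

\pf Let $H$ be the space of bounded $\cQ\otimes\cD$-measurable functions $F$ for
which $x\mapsto\int F\,dT(x,\cdot)$ is $\cS$-measurable. It is closed under
bounded pointwise limits by dominated convergence. It contains the functions
$\Phi_T^t(y)1_B(b)$, $B\in\cB$, because $T_B\Phi_T^t$ is a tree probability.
These functions include $1$, are closed under products, and generate
$\cS\otimes\cD$. Hence $1_C\in H$ for all $C\in\cS\otimes\cD$, and $\cS$ is
stable.

If $\cA$ is stable, the identity map is transition-preserving from $T$ to its
restriction $U$ to $(Q,\cA)$. So each $\Phi_T^t=\Phi_U^t$ is $\cA$-measurable,
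and $\cS\subseteq\cA$.\eop

The main theorem can now be read off.

\head{Theorem (Solution of Problem 2.3) 4.2.} {\em Let $T$ be a generator with
arbitrary measurable spaces of states and outputs.
\begin{enumerate}
\item[(a)] Every transition-preserving map $f$ from $T'$ to a generator $U$ is
injective.
\item[(b)] $\im(G_T)\subseteq\im(G_{T'})=\im(G_{\bar T})$.
\item[(c)] If every probability measure on $\sigma_Q(T)$ extends to $\cQ$, then
$\im(G_T)=\im(G_{T'})$.
\end{enumerate}}

\pf (a) By Proposition 3.2,
\[
  \Phi_T=\Phi_{T'}\circ\pi=\Phi_U\circ f\circ\pi .
\]
If $f(\pi(x))=f(\pi(y))$, then $\Phi_T(x)=\Phi_T(y)$, so every $\cS$-measurable
function takes the same value at $x$ and $y$. This applies to each
$\bar T(\cdot,C)$, and therefore $\pi(x)=\pi(y)$.

(b), (c) Proposition 3.2 gives $G_T=G_{T'}\circ\pi_*$ and
$G_{\bar T}=G_{T'}\circ\pi_*$. Since $\Phi_T=\Phi_{T'}\circ\pi$, every set in
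$\cS$ is a union of fibers of $\pi$. Thus $\pi^{-1}:\cQ'\to\cS$ is an isomorphism
of $\sigma$-algebras, and every distribution on $\cQ'$ equals $\pi_*\nu$ for a
distribution $\nu$ on $\cS$. This proves (b). If $\mu$ extends $\nu$ to $\cQ$,
then $\pi_*\mu=\pi_*\nu$, which proves (c).\eop

It remains to say when the hypothesis of (c) holds. The next lemma is a form of
the extension theorem of Refs.~\cite{Ershov,LR,Lubin}. Its proof combines the
leftmost-branch selection of Jankov and von Neumann with Marczewski's
measurable-envelope argument for analytic sets. We need only the standard fact
that a nonempty Borel subset of a Polish space is a continuous image of $\N^\N$
\cite[Thm.~13.7]{Kechris}.

\head{Lemma 4.3.} {\em Let $g$ be a measurable map from a Polish space, with its
Borel sets, onto $(Q,\cQ)$. Let $\Phi$ be a measurable map from $Q$ into a Polish
space. Then every probability measure $\nu$ on $\sigma(\Phi)$ extends to $\cQ$.}

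\pf The graph of $\Phi\circ g$ is Borel, so it is a continuous image of $\N^\N$.
Following the first coordinate of this parametrization by $g$ gives a measurable
surjection $e:\N^\N\to Q$ such that $\Phi\circ e$ is continuous.

For a finite word $w$ over $\N$, let $R_w$ be the image under $e$ of the
sequences that begin with $w$. Choose $E_w\in\sigma(\Phi)$ of least measure among
the sets containing $R_w$; a countable intersection attains the infimum. By
intersecting once more, we may assume that
$E_w\subseteq\Phi^{-1}\big(\overline{\Phi(R_w)}\big)$. Since
$R_w=\bigcup_kR_{wk}$, the set $E_w\setminus\bigcup_kE_{wk}$ misses $R_w$, so it
is null by minimality. Let $N$ be the union of these countably many null sets.

For $x\notin N$, start from $x\in E_\emptyset=Q$ and choose $z_1,z_2,\dots$ in
turn, each as small as possible subject to $x\in E_{z_1\cdots z_n}$. Let $z(x)$
be this sequence, and let $z$ be constant on $N$. The map $z$ is
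$\sigma(\Phi)$-measurable, because each condition on a prefix of $z$ is a Boolean
combination of $N$ and the sets $E_w$. For $x\notin N$, the point $\Phi(x)$ lies
in $\overline{\Phi(R_{z_1\cdots z_n})}$ for every $n$. Continuity of
$\Phi\circ e$ then gives $\Phi(e(z(x)))=\Phi(x)$. Hence the measure
$(e\circ z)_*\nu$ on $\cQ$ agrees with $\nu$ on $\sigma(\Phi)$.\eop

\head{Corollary 4.4.} {\em If $(Q,\cQ)$ is a measurable image of a Polish space
and $\cD$ is countably generated, then $\im(G_{T'})=\im(G_T)$.}

\pf There are countably many trees, so $\Phi_T$ takes values in a countable power
of $[0,1]$, which is Polish. By Theorem 4.1 and Lemma 4.3, the hypothesis of
Theorem 4.2(c) holds.\eop

\head{Examples (Paths and Trees) 4.5.}
\begin{enumerate}
\item {\bf Deterministic Dynamics.} Let $T(x,\cdot)$ be the point mass at
$(f(x),g(f(x)))$, where $f:Q\to Q$ and $g:Q\to\Delta$ are measurable. Then
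$T_Bu=(1_B\circ g\circ f)\,(u\circ f)$. Every tree probability is thus a finite
product of functions $1_B\circ g\circ f^k$ with $k\ge1$, and each of these belongs
to a path. It follows that $\sigma_Q(T)=\sigma(g\circ f,g\circ f^2,\dots)$, and
that two states are merged exactly when they have the same output law. This
recovers Theorem 4.2 and Corollary 4.7 of Ref.~\cite{AC}.

\item {\bf Branching Is Needed.} Take binary outputs and four states
$a_0,a_1,c,d$. State $a_i$ emits $i$ and moves to $c$. State $c$ emits a fair bit
and stays. State $d$ emits a fair bit and independently moves to $a_0$ or $a_1$
with equal probabilities. Both $c$ and $d$ produce fair coin tosses, so no path
separates them. But the tree probability $T_\Delta\big((T_{\{0\}}1)^2\big)$ is
$1/4$ at $c$ and $1/2$ at $d$, so they are not merged.
\end{enumerate}

Finally, neither assumption of Corollary 4.4 can be omitted. By Theorem 4.2(b),
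it is enough in each case to find a distribution $\nu$ on $\sigma_Q(T)$ with
$G_{\bar T}(\nu)\notin\im(G_T)$.

\head{Examples (Reductions That Add a Process) 4.6.}
\begin{enumerate}
\item {\bf States in the Unit Interval.} We use a measure due to Marczewski; see
Ref.~\cite{MRR}. Let $Q=\Delta=[0,1]$, let $\cQ$ be the Borel sets, and let $\cD$
consist of the Borel sets that are meager or comeager. Put
$T(x,\cdot)=\delta_{(x,x)}$. Then $T_Bu=1_Bu$, so $\sigma_Q(T)=\cD$. By Baire's
theorem, assigning $0$ to meager sets and $1$ to comeager sets defines a
probability measure $\nu$ on $\cD$.

Suppose that $G_T(\mu)=G_{\bar T}(\nu)$. Comparing the laws of $Y_1$ shows that
the Borel measure $\mu$ extends $\nu$. The rationals in $[0,1]$ are then
$\mu$-null, so by outer regularity they lie in an open set $V$ with $\mu(V)<1$.
But $V$ is dense and open, hence comeager, and so $\mu(V)=1$. This is a
contradiction.

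\item {\bf Binary Outputs.} We use a Fubini argument of Sierpi\'nski's type,
associated in this form with Kunen and Grzegorek; see Refs.~\cite{Grz,Fremlin}.
Let $\Delta=\{0,1\}$, let $\lambda^*$ be the outer measure of fair coin tossing
on $\Delta^\N$, and let $\theta$ be the shift. Choose $Q\subseteq\Delta^\N$ of
least cardinality with $\lambda^*(Q)>0$. Since $Q$ is infinite, adding its
iterated shifts does not change its cardinality, so we may assume
$\theta(Q)\subseteq Q$. Let $\cQ$ consist of all subsets of $Q$, and put
$T(x,\cdot)=\delta_{(\theta x,x_1)}$. The tree probabilities are the indicators
of cylinders, so $\sigma_Q(T)$ consists of the relatively Borel subsets of $Q$.
On these, $\nu:=\lambda^*/\lambda^*(Q)$ is a probability measure.

Suppose that $G_T(\mu)=G_{\bar T}(\nu)$. The output sequence from $x$ is $x$
itself, so $\mu$ extends $\nu$. Well-order $Q$ so that each set
$I_y=\{x:x\preceq y\}$ has smaller cardinality than $Q$. Then
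$\lambda^*(I_y)=0$. Consequently $\mu(I_y)=0$, and $I_y$ lies in a relatively
open set $V_y$ with $\mu(V_y)\le1/2$. With $Z$ ranging over the countably many
cylinders of $Q$, we have
\[
  E:=\{(x,y):x\in V_y\}=\bigcup_Z Z\times\{y:Z\subseteq V_y\}\;\in\;\cQ\otimes\cQ .
\]
For fixed $y$, the section of $E$ has measure at most $1/2$. For fixed $x$, it
contains $Q\setminus I_x$ and so has measure $1$. This contradicts Fubini's
theorem for $\mu\otimes\mu$.
\end{enumerate}

\section{Discussion}

The proof in Ref.~\cite{AC} uses a separate argument for each of three tasks.
Preservation of the output law is an $n$-fold change of variables
(Proposition 3.1 there). The smallest stable $\sigma$-algebra is an intersection
over all stable ones (Theorem 4.1). Minimality is a comparison of two
$\sigma$-algebras in both directions, followed by a computation with kernels
(Theorem 4.5).

Here the three tasks are three uses of Eq.~(\ref{rule}). Applied to the quotient
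map, it preserves the output law. Applied to the identity map, it places the tree
probabilities in every stable $\sigma$-algebra. Applied to a map out of $T'$, it
gives injectivity. The only further ingredient is one monotone class argument.
The description of the reduction is also explicit: a reduced state is a family of
tree probabilities. This is why the deterministic case, which needs its own proof
in Ref.~\cite{AC}, and the countability used in Corollary 4.4 follow at once.

Lemma 4.3 has no counterpart in the original, and it supplies the step missing
there. Corollary 3.3 of Ref.~\cite{AC} correctly gives equal sets of processes
when $f_*$ is onto. In the proof of Theorem 4.1 there, it is applied to the
identity map from $(Q,\cQ)$ to $(Q,\sigma_Q(T))$ without a check of that
condition, which is precisely the hypothesis of our Theorem 4.2(c). Examples 4.6
refute the equality of process sets in both Theorems 4.1 and 4.5 of
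Ref.~\cite{AC}.

\section{Range of Application}

The correction does not affect the examples of Ref.~\cite{AC}. Corollary 4.4
covers finite machines and circle rotations, along with all other models on
standard Borel state and output spaces. For the completely random source,
$\sigma_Q(T)$ is trivial and Theorem 4.2(c) applies. The full shift generator
already produces every process, so Theorem 4.2(b) suffices.

\section{Conclusion}

On arbitrary measurable spaces, the Ay--Crutchfield reduction replaces each state
by its tree probabilities. It loses no process because paths are trees, and it is
minimal because transition-preserving maps cannot change these probabilities. It
can gain a process only by admitting a new initial distribution. That does not
happen when the states form a measurable image of a Polish space and the output
$\sigma$-algebra is countably generated.

\end{document}
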